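# Conditions under which every learnable class can be learned

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *conditional supervised learning*, proposed by Juba, the labels follow a rule from a class $\mathcal H$ on an unknown event from a class $\mathcal C$ and are arbitrary elsewhere. The event depends on $n$ Boolean attributes and has probability at least $\mu$. We ask for which classes $\mathcal C$ *every* learnable $\mathcal H$ remains learnable in this setting, and at what cost. Being able to search for the events of $\mathcal C$ turns out not to be enough.

We prove four main results, all distribution-free:

1. An efficient black-box reduction to learning $\mathcal H$ exists if and only if one can guess, *without seeing any labels*, a large subsample that lies inside the unknown event.
2. Every polynomial-time learnable class can be learned under conjunctive conditions in time $2^{O(\sqrt{n\log(2/\mu)})}$, up to polynomial factors. For inverse-polynomial $\mu$, time $2^{\tilde O(\sqrt n)}$ suffices for unions of polynomially many halfspaces of polynomial weight.
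3. If decoding random linear codes takes time exponential in the number of errors, then the exponent for conjunctions is optimal in both $n$ and $\mu$. This holds for all algorithms, black-box or not.
4. Parity conditions can be searched for in polynomial time, yet black-box learning under them takes time $2^{\Omega(n)}$. Under the decoding assumption, some polynomial-time learnable class requires time $2^{\Omega(\sqrt n)}$ of every algorithm.

## 1 Introduction

If we know how to learn a kind of rule, and we know how to find a kind of event, can we learn a rule that holds only on such an event? Juba [18] introduced *conditional distribution search*, the task of finding an event on which the label is almost always 1. He observed that it is the simplest instance of *learning in special cases*, namely the one with a constant predictor. Following a suggestion of Sudan, he then defined the general task, in which a condition and a predictor are found together. One might hope that the general task is no harder than its two parts.

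Later work has studied particular predictors. There are algorithms for linear regression under $k$-DNF conditions [19, 6], and for sparse linear classifiers under homogeneous halfspace conditions with Gaussian data [16]. These mostly produce a short list of candidate predictors and then search for a condition for each. Hardness has been inherited from the constant predictor. In particular, searching for conjunctions is at least as hard as learning DNF [18], which is believed to take superpolynomial time [9].

We instead fix the conditions and let the predictors range over all learnable classes. A learner may be useless once a few of its examples are mislabeled, so the obvious plan is that of RANSAC [13]: guess a clean subsample and train on it. A uniformly random guess of $t$ examples is clean with probability only about $\mu^t$. The structure of $\mathcal C$ sometimes permits much better guesses, and we call a label-free guessing procedure a *blind selector*. In Section 2 we show that any blind selector yields a conditional learner, and that every black-box conditional learner contains a blind selector.

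This characterization leads to algorithms for conjunctive and threshold conditions in Section 3. Section 4 shows that, under a standard decoding assumption, they are optimal even among algorithms tailored to $\mathcal H$: up to a constant factor in the exponent for conjunctions, and up to logarithmic factors for halfspaces. For constant $\mu$, the cost of conjunctive conditions is thus $2^{\Theta(\sqrt n)}$. To our knowledge, no lower bound of the form $2^{n^{\Omega(1)}}$ was previously known for improper learning under conjunctive conditions. Ours could not have come from the constant predictor, for which time $2^{\tilde O(n^{1/3})}$ suffices, by agnostic learning of conjunctions [8, 10] and the reductions in [21, 18].

The square root is the one in the communication complexity of disjointness under product distributions [4]. Indeed, our selector for conjunctions is a lemma of Hunter, Milojević, Sudakov, and Tomon [17], read as an algorithm. Our contributions are the equivalence, the selector for halfspaces, and the computational lower bounds. The equivalence concerns black-box algorithms only, and the hard predictor classes of Section 4 are built for the purpose. We return to both limitations in Section 6.

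## 2 Generic conditional learning is equivalent to blind selection

A point is a pair $z=(x,u)\in\{0,1\}^n\times\{0,1\}^\ell$. Conditions read $x$, and predictors may read all of $z$. Allowing the predictor further attributes follows [19]; the definition in [18] has $\ell=0$. We write $\log$ for the base-2 logarithm.

**Definition 1 (Conditional learning)** *A distribution over labeled points $(z,b)$ is a $(\mathcal C,\mathcal H,\mu)$-instance if there are $c^*\in\mathcal C$ and $h^*\in\mathcal H$ such that $\Pr[c^*(x)=1]\ge\mu$ and $b=h^*(z)$ whenever $c^*(x)=1$. A conditional learner with coverage $\nu>0$ and error $\epsilon$ is given $\mu$ and i.i.d. examples from any instance. With probability $1-\delta$ it outputs circuits $r$ and $g$ such that*

1. $\Pr[r(z)=1]\ge\nu$, *and*
2. $\Pr[g(z)\ne b\mid r(z)=1]\le\epsilon$.

This is the improper version of the problem. Our algorithms achieve coverage close to $\mu$. Our lower bounds hold against much weaker learners: we say that a learner has *budget* $R$ if it runs in time $R$ and achieves $\nu=1/R$, $\epsilon=1/4$, and $\delta=1/3$. All algorithms are clocked, so they keep their time bounds on invalid inputs.

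**Definition 2 (Blind selection)** *A blind selector for $\mathcal C$ of cost $T=T(n,t,\mu)\ge n+t+1/\mu$ is a randomized algorithm that is given $t$, $\mu$, and $T$ i.i.d. unlabeled points of $\{0,1\}^n$. In time $T^{O(1)}$ it either aborts or outputs $t$ distinct indices. For every distribution and every $c\in\mathcal C$ with $\Pr[c(x)=1]\ge\mu$, with probability at least $1/T$ it outputs indices of points that all satisfy $c$.*

A selector picks out sample points but does not describe an event, and we cannot tell when it has succeeded. To obtain an event, we insert the test point into the sample and predict only if it is selected. The analysis is a leave-one-out argument in the spirit of [15].

**Theorem 3** *Let $L$ be a PAC-learner for $\mathcal H$ that achieves error $\eta$ with probability $2/3$ from $m(\eta)$ examples, and let $\mathcal C$ have a blind selector. Let $0<\gamma<\mu$ and $0<\epsilon<1$. For a positive integer $v$, put $m=m(1/(4v))$, $t=4(m+v)^2$, and $T=T(n,t,\gamma/2)$. If*
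$$2^{\epsilon v/2}\ge 16T/\epsilon,\tag{1}$$
*then there is a conditional learner with coverage $\mu-\gamma$ and error $\epsilon$. Its running time is polynomial in $T$, $\ell$, $1/\epsilon$, $\log(1/\delta)$, and the running time of $L$.*

In all of our applications, $m(\eta)$ is polynomial and $\log T$ depends polylogarithmically on $t$. A polynomially large $v$ then satisfies (1).

**Proof:** We first find a small good event in any $(\mathcal C,\mathcal H,\gamma/2)$-instance. Consider the following trial.

1. Draw $T$ examples and run the selector on their $x$-parts, obtaining a set $I$ of indices.
2. Draw $m+v$ indices independently and uniformly from $I$. Abort if the selector aborted or two of these indices coincide.
3. Run $L$ on the first $m$ of the indexed examples, obtaining $h$. Let $V$ be the set of the other $v$ indices.
4. Draw $\Theta\in\{0,\dots,v\}$ with $\Pr[\Theta\ge j]=2^{-j}$ for $0\le j\le v$.

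Position $i$ *fires* if the trial does not abort, $i\in V$, and $h$ mislabels at most $\Theta$ of the examples in $V\setminus\{i\}$. Since the selector is blind, whether $i$ fires does not depend on the $i$th label. When $i$ fires, $h$ does not depend on that label either.

Now choose $i\in\{1,\dots,T\}$ uniformly, and fix all of the coins and all examples except the $i$th. Let $r(z)=1$ if $i$ fires when $z$ is placed in position $i$. In that case let $g(z)=h(z)$ for the resulting $h$, and otherwise let $g(z)=0$. Define the *score* of this random pair by
$$Y=\Pr[r(z)=1]-\tfrac1\epsilon\Pr[r(z)=1\wedge g(z)\ne b].$$

Let $k$ be the number of mistakes of $h$ on $V$ in a complete trial. Over the choice of $\Theta$, every position in $V$ fires with probability at least $2^{-k}$, and each mislabeled one fires with probability $2^{1-k}$. Hence
$$\mathbb E[Y]\ge\frac1T\,\mathbb E\left[\mathbf 1_{\text{no abort}}\cdot 2^{-k}\left(v-\frac{2k}{\epsilon}\right)\right].$$
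The quantity inside the expectation is negative only when $k>\epsilon v/2$. By (1), it is always at least $-(2v/\epsilon)2^{-\epsilon v/2}\ge-v/(8T)$.

With probability at least $1/T$, all examples in $I$ are labeled by $h^*$. Step 2 then draws i.i.d. examples from a distribution labeled by $h^*$, so $h$ is correct on the last $v$ draws with probability at least $\frac23\cdot\frac34$. Two draws coincide with probability at most $1/8$. Thus with probability at least $1/(4T)$ there is no abort and $k=0$. It follows that
$$\mathbb E[Y]\ge\frac1T\left(\frac v{4T}-\frac v{8T}\right)\ge\frac1{8T^2}.$$

Since $Y\le1$, we have $Y\ge1/(16T^2)$ with probability at least $1/(16T^2)$. We generate polynomially many pairs, estimate their scores to within $1/(64T^2)$, and keep the best. With high probability its score is at least $1/(32T^2)$. It then has at least that much coverage, and error at most $\epsilon$.

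To increase the coverage, we build a decision list. We estimate the probability covered so far to within $\gamma/4$, and stop if the estimate is at least $\mu-3\gamma/4$. Otherwise the uncovered part of $c^*$ has probability at least $\gamma/2$. The distribution conditioned on being uncovered is then a $(\mathcal C,\mathcal H,\gamma/2)$-instance, and we can sample it by rejection. We find a pair for this distribution and append it to the list.

Each round covers new probability at least $\gamma/(64T^2)$, with conditional error at most $\epsilon$. So there are $O(T^2/\gamma)$ rounds, and the final list has coverage at least $\mu-\gamma$ and error at most $\epsilon$. We divide the failure probability $\delta$ among the rounds. ■

For the converse, we give the algorithm something stronger than a PAC-learner.

**Definition 4 (Generic learner)** *Suppose that the members of $\mathcal H$ have names of at most $d$ bits. A consistency oracle takes a list of labeled points and returns the name of some consistent member of $\mathcal H$, or reports that there is none. An evaluation oracle takes a name and a point and returns the value there, or reports that the name is invalid. A generic learner for $\mathcal C$ is a single oracle algorithm that is a conditional learner of budget $R(n,\ell,d,\mu)$ for every such $\mathcal H$ and every such pair of oracles. Its output circuits may call the oracles.*

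We will use the following *validation test* here and in Section 4. Run a learner of budget $R$, and draw $400R$ fresh examples. Accept if at least 200 of them satisfy $r$, and $g$ mislabels at most 75 of the first 200 that do. By Chernoff bounds, the test accepts a valid instance with probability at least $0.6$. If the labels are independent fair coins, it accepts with probability at most $0.01$.

**Theorem 5** *Suppose that $\mathcal C$ has a generic learner. Let $R\ge n+t+1/\mu$ bound its budget for $\ell=t$ and $d=3t(n+t)$. If $t\ge3\log R$ and $t$ exceeds an absolute constant, then $\mathcal C$ has a blind selector with $T(n,t,\mu)=O(R^2)$.*

**Proof:** Fix a distribution on $x$ and a condition $c\in\mathcal C$ of probability at least $\mu$. Let $F$ be a uniformly random Boolean function of $z$, and let $\sigma\in\{0,1\}^t$ be uniform. The class $\mathcal H$ consists of the function $h^*(z)=c(x)\wedge F(z)$, named $1\sigma$, and the indicator functions of all sets of at most $2t$ points, each named by a 0 followed by a list. In an example, $u$ is uniform and independent of $x$, and the label is $F(x,u)$. This is a $(\mathcal C,\mathcal H,\mu)$-instance.

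The *real* consistency oracle returns the list of the query's positive points whenever that is a valid answer. Failing that, it returns $1\sigma$ if $h^*$ is consistent. The *null* oracles behave in the same way with $h^*$ removed from $\mathcal H$. Call a query *revealing* if the real and null answers differ. A revealing query either evaluates the name $1\sigma$, or has more than $2t$ distinct positive points and is consistent with $h^*$.

Run the validation test with each pair of oracles, using the same randomness. It draws $O(R)$ examples and makes $O(R^2)$ queries. The null run is independent of $\sigma$, and it depends on $F$ only at the sampled points. So each of the following events has probability $O(R^22^{-t})=O(2^{-t/3})$ in the null run:

- two examples have the same $u$;
- the name $1\sigma$ is evaluated;
- some query with at least $t$ distinct unsampled positive points is consistent with $h^*$.

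When the $u$'s are distinct, the labels are independent fair coins. The null run therefore accepts with probability at most $0.01+O(2^{-t/3})$, whereas the real run accepts with probability at least $0.6$. The two runs agree unless the null run makes a revealing query. So with probability at least $1/2$, the null run makes a revealing query and none of the three events occurs. That query has more than $t$ sampled positive points, and all of them satisfy $c$.

The selector attaches uniform strings $u$ and independent fair labels to its input points and simulates the null run. This requires no knowledge of $c$, and the simulation is exact when the $u$'s are distinct. It then chooses a random consistency query and outputs the indices of $t$ sampled points that are positive in it, aborting if there are too few. It succeeds with probability $\Omega(1/R^2)$. ■

**Corollary 6** *A class $\mathcal C$ has a generic learner of polynomial budget if and only if it has a blind selector of polynomial cost.*

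**Proof:** A consistency oracle is a PAC-learner with $m(\eta)=O(d/\eta)$ [5], so Theorem 3 gives one direction. For the other, a polynomial budget satisfies the hypothesis of Theorem 5 once $t$ is at least a large multiple of $\log(2n/\mu)$. For smaller $t$, we select more indices and discard the surplus. ■

**Discussion.** In conditional distribution search, the labels locate the condition: each negative example eliminates some candidates. The selector in Theorem 5 runs the learner on labels that it made up itself. For a generic learner, then, the labels are of no help in finding a first clean sample.

## 3 Blind selection for conjunctive and threshold conditions

A selector for $\mathcal C$ with parameter $\mu/s$ is a selector for unions of $s$ members of $\mathcal C$ with parameter $\mu$. Disjunctions, and $k$-DNFs for constant $k$, have selectors of polynomial cost: guess a term and take points that satisfy it. This is the pigeonhole algorithm of [19].

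For conjunctions, we pretend that a few points are positive and run the elimination algorithm on them. The analysis is that of [17, Lemma 3].

**Proposition 7** *For $\mu\le1/2$, conjunctions have a blind selector of cost $O(n+t/\mu)\cdot3^{\sqrt{n\log(1/\mu)}}$.*

**Proof:** Let $k=\lceil\sqrt{n/\log(1/\mu)}\rceil$ and $\theta=\mu(2\cdot3^n)^{-1/k}$. Let $r$ be the conjunction of all literals that are true on each of the first $k$ points. With probability at least $\mu^k$, these points all satisfy $c$, and then $r$ implies $c$. There are $3^n$ satisfiable conjunctions, so $r$ has probability below $\theta$ with probability at most $3^n\theta^k=\mu^k/2$.

We output the first $t$ points that satisfy $r$ among $O(t/\theta)$ further points. This succeeds with probability at least $\mu^k/4$. Both $1/\theta$ and $\mu^{-k}$ are at most $(2/\mu)3^{\sqrt{n\log(1/\mu)}}$. ■

A halfspace has *weight* at most $W$ if it has integer coefficients and an integer threshold whose absolute values sum to at most $W$.

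**Theorem 8** *Halfspaces of weight at most $W$ have a blind selector of cost $\exp\big(O(\sqrt n\,\log^{3/2}(2tW/\mu))\big)$.*

We will cut the sample by random hyperplanes, as in Rothvoss's proof [23] of Lovett's rectangle bound [22]. Alman, Patel, and Servedio [2] similarly normalize a sample and find a region on which an unknown halfspace is nearly constant. We need to arrive on a *prescribed* side of the halfspace, which may be rare and may have much smaller margins than the other side. We do this by renormalizing repeatedly, and tracking the ratio between the squared margins on the two sides.

Write $y=(x,1)$, $N=n+1$, and $U=2W+1$. Doubling the coefficients and shifting the threshold by one expresses the halfspace as $M(y)=\langle a,y\rangle>0$, where $\|a\|_1\le U$ and $M(y)$ is always odd. In particular, $1\le|M(y)|\le U$. For a multiset $P$ of points, put
$$\Sigma_P=U^{-2}I+\frac1{|P|}\sum_{y\in P}yy^\top,\qquad\Lambda=2N\ln(2U^2).$$
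The following is a form of outlier removal, after Dunagan and Vempala [11].

**Lemma 9** *Every nonempty multiset $X$ of points in $\{0,1\}^N$ can be partitioned in polynomial time into at most $1+\log|X|$ parts $P$ such that $y^\top\Sigma_P^{-1}y\le\Lambda$ for all $y\in P$.*

**Proof:** Start with $P=X$, and maintain $\Sigma=U^{-2}I+|X|^{-1}\sum_{y\in P}yy^\top$. While some $y\in P$ has $y^\top\Sigma^{-1}y>\Lambda$, remove it. Each removal multiplies $\det\Sigma$ by $1-y^\top\Sigma^{-1}y/|X|<e^{-\Lambda/|X|}$. The determinant starts at most $2^N$, by Hadamard's inequality, and is never below $U^{-2N}$. So at most half of the points are removed. The remaining part has the required property because $\Sigma_P\succeq\Sigma$. We recurse on the removed points. ■

The selector is Algorithm 1. Its parameters are $K=\lceil96\sqrt{2\Lambda}\rceil$, $q=\lceil\log(4tU^4/\mu)\rceil$, and $S=2^{\lceil Cq(K+\log q)\rceil}$ for a large constant $C$.

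```
input  : Points x^(1), ..., x^(S)
output : t indices
begin
    Let X be the multiset of the points (x^(i), 1).
    repeat q times
        Partition X by Lemma 9 and choose a part P uniformly.
        Draw g_1, ..., g_K independently from N(0, inverse of Σ_P).
        Let X be the points y of P with <g_j, y> > 0 for all j.
        if |X| < t then abort.
    end
    return the indices of t members of X, drawn without replacement.
end
```

Algorithm 1: Blind selection for halfspaces

**Proof of Theorem 8:** Let $\Phi^+(X)$ and $\Phi^-(X)$ be the sums of $M(y)^2$ over the positive and negative points of $X$, and let $J=1+\log S$. Suppose that a round starts with $\Phi^+(X)\ge\lambda\Phi^-(X)$ and $\Phi^+(X)>0$. We claim that with probability at least $2^{-2K-2}/J$, it ends with a multiset $X'$ such that
$$\Phi^+(X')-2\lambda\Phi^-(X')\ge\frac{\Phi^+(X)}{2^{K+3}J}.\tag{2}$$

The values $\Phi^+(P)-\frac\lambda2\Phi^-(P)$ of the parts sum to at least $\Phi^+(X)/2$. So with probability at least $1/J$ we choose a part whose value is at least $\Phi^+(X)/(2J)$. Fix such a part, abbreviate $\Phi^\pm=\Phi^\pm(P)$, and let $\tau^2=(\Phi^++\Phi^-)/|P|$. Then $\tau\ge1$, and $a^\top\Sigma_Pa\le\tau^2+1\le2\tau^2$.

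Let $\rho(y)$ be the cosine of the angle between $\tilde a=\Sigma_P^{1/2}a$ and $\tilde y=\Sigma_P^{-1/2}y$. Since $\langle\tilde a,\tilde y\rangle=M(y)$, this cosine has the sign of $M(y)$, and
$$|\rho(y)|\ge\frac{|M(y)|}{\tau\sqrt{2\Lambda}}.$$

Write $g_j=\Sigma_P^{-1/2}\tilde g_j$, where $\tilde g_j$ is a standard Gaussian. Let $G$ be the event that $\langle\tilde g_j,\tilde a\rangle>0$ for all $j$; it has probability $2^{-K}$. Given $G$, a point $y$ survives with probability $2^{-K}\phi(y)$, where
$$\phi(y)=\left(1+\tfrac2\pi\arcsin\rho(y)\right)^K.$$
Positive points have $\phi(y)\ge e^{K|\rho(y)|/3}\ge e^{32|M(y)|/\tau}$, and negative points have $\phi(y)\le e^{-32|M(y)|/\tau}$.

Let $\Psi^\pm$ be the sums $\Phi^\pm$ with each term multiplied by $\phi(y)$. Then $\Psi^+\ge\Phi^+$ and $\Psi^-\le\Phi^-$. The points with $|M(y)|<\tau/8$ contribute at most $\max(\Phi^+,\Phi^-)/32$ to $\Phi^++\Phi^-$. There are two cases:

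- If $\Phi^-\ge\Phi^+$, then $\Psi^-\le(\frac1{32}+e^{-4})\Phi^-\le\Phi^-/16$.
- If $\Phi^+\ge\Phi^-$, then $\Psi^+\ge\frac{31}{32}e^4\Phi^+\ge16\Phi^+$.

As $\Phi^+\ge\frac\lambda2\Phi^-$, both cases give $\Psi^+\ge8\lambda\Psi^-$. So the left side $Z$ of (2) satisfies
$$\mathbb E[Z\mid G]=2^{-K}(\Psi^+-2\lambda\Psi^-)\ge2^{-K-1}\Phi^+.$$
Since $Z\le\Phi^+$ always, we have $Z\ge2^{-K-2}\Phi^+$ with conditional probability at least $2^{-K-2}$. This proves the claim.

With probability at least $1/2$, the sample has at least $\mu S/2$ positive points, so we may start with $\lambda=\mu/(2U^2)$. If all $q$ rounds satisfy (2), we end with $\lambda\ge2tU^2$. The number of negative points is then at most
$$\Phi^-(X)\le\frac{\Phi^+(X)}{2tU^2}\le\frac{|X|}{2t}.$$
Moreover, for large enough $C$ we have throughout
$$|X|\ge\frac{\Phi^+(X)}{U^2}\ge\frac{\mu S}{2U^2(2^{K+3}J)^q}\ge t.$$
So the algorithm does not abort, and its output is all positive with probability at least $1/2$.

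The overall success probability is $2^{-O(q(K+\log q))}$, and $K=O(\sqrt{nq})$, which gives the stated cost. By Gaussian anticoncentration, $S^{O(1)}$ bits of precision suffice to make every sign test correct except with negligible probability. ■

Combining these selectors with Theorem 3 gives the following.

**Corollary 10** *Let $\mathcal H$ be PAC-learnable in time $\mathrm{poly}(n,\ell,1/\eta)$. Then conditional learning with coverage $\mu-\gamma$ and error $\epsilon$ is possible*

1. *under $s$-term DNF conditions, in time $2^{O(\sqrt{n\log(2s/\gamma)})}\,\mathrm{poly}(n,\ell,s,1/\gamma,1/\epsilon,\log(1/\delta))$, and*
2. *under unions of $s$ halfspaces of weight at most $W$, in time $2^{\tilde O(\sqrt n)}$, provided that $s$, $W$, $\ell$, $1/\gamma$, $1/\epsilon$, and $\log(1/\delta)$ are polynomial in $n$.*

## 4 Conditional learning is harder than condition search

A *parity condition* is an equation $\langle a,x\rangle=\beta$ over $\mathbb F_2$. Such conditions are easy to search for (cf. [20]). The complement of the affine hull of the negative examples contains $c^*$. By a union bound over affine subspaces, $O((n^2+\log(1/\delta))/(\mu\epsilon))$ examples make its conditional error at most $\epsilon$. Nevertheless, parity conditions have no useful selector.

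**Proposition 11** *Every generic learner for parity conditions has budget $2^{\Omega(n)}$, even for $\mu=1/2$, $\ell=O(n)$, and $d=O(n^2)$.*

**Proof:** Let $t=8n$, with $n$ large. A budget of at most $2^{n/9}$ would give a selector of cost $T\le2^{n/4}$, by Theorem 5. Run this selector on uniform points. The probability that some $t$ of them lie in a subspace of dimension at most $n/2$ is at most $2^{n^2}T^t2^{-nt/2}\le2^{-n^2}$. Otherwise, the selected points all satisfy $\langle a,x\rangle=0$ for at most a $2^{-n/2}$ fraction of the vectors $a$. So for some $a$ the selector succeeds with probability at most $2^{-n/2}+2^{-n^2}<1/T$, a contradiction. ■

We now turn to algorithms that may depend on $\mathcal H$ in any way. We use the exponential hardness of syndrome decoding, which is the dual form of learning parity with noise. From here on, $n$ is a large power of two.

**Assumption 12 (Decoding)** *There is an $\alpha>0$ such that the following holds for $n^{1/3}\le w\le n/1000$. Let $B\in\mathbb F_2^{(n/2)\times n}$ and $y\in\mathbb F_2^{n/2}$ be uniform, and let $s\in\mathbb F_2^n$ be uniform of Hamming weight $w$. No algorithm running in time $2^{\alpha w}$ distinguishes $(B,Bs)$ from $(B,y)$ with advantage $2^{-\alpha w}$.*

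The known information-set decoding algorithms take time $2^{(1+o(1))w}$ in this range when $w=o(n)$ [7]. For constant $\mu$ we need only $w=\Theta(\sqrt n)$, the regime of Alekhnovich [1].

The idea is that decoding errors is hard, while decoding erasures is easy. The labels will be pseudorandom, with a key determined by the condition. Points known to satisfy the condition rule out error locations, and enough such points reveal the key. A PAC-learner knows that its positive points satisfy the condition, but a conditional learner does not. Classes whose examples gradually release a key have been used before, for instance by Servedio [24]. Here the key must be released under *every* distribution, so we restrict the positive points to a sparse set in which any $4n$ points are informative.

**The construction.** Let $B_0$ and $B_1$ be the top and bottom halves of $B$. Call $B$ *good* if every nonzero vector in $\ker B_0$ has weight greater than $n/50$. There are at most $2^{0.15n}$ vectors of weight up to $n/50$, and each nonzero one lies in the kernel with probability $2^{-n/4}$. So $B$ is good with probability $1-o(1)$.

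For $k\in\{0,1\}^{n/4}$, let $s(k)$ be the vector of weight $w$ whose lexicographic rank is $k\bmod\binom nw$. Since $\binom nw\le2^{n/8}$, a uniform $k$ gives a vector within statistical distance $2^{-n/8}$ of uniform. The map $k\mapsto Bs(k)$ doubles the length of its input; this is the generator of Fischer and Stern [12].

Put $\kappa=\lfloor w/50\rfloor$. Let $F_{B,k}:\{0,1\}^\kappa\to\{0,1\}$ be the function that Goldreich, Goldwasser, and Micali [14] build from this generator. We use their theorem in the following form. Suppose that an algorithm is given $B$, makes $Q$ queries, and distinguishes $F_{B,k}$ for uniform $k$ from a random function with advantage $\eta$. Then the generator's output can be distinguished from uniform with advantage $\eta/(\kappa Q)$, using $Q\cdot\mathrm{poly}(n)$ additional time.

Each of the two theorems below specifies a condition $c_s$ for each $s$, and a random map $E:\{0,1\}^\kappa\to\{0,1\}^n$. The map is efficiently sampleable, has a circuit of polynomial size, and is independent of $(B,s)$. The distribution $D_{B,E,s}$ draws $j\in\{0,1\}^\kappa$ uniformly and outputs
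$$x=E(j),\qquad u=(B,E,B_0s,j),\qquad b=F_{B,B_1s}(j).$$
The predictor $h_{B,E,s}$ is 1 exactly on those points $(x,u)$ of this form for which $c_s(x)=1$ and $F_{B,B_1s}(j)=1$. Thus it agrees with the label whenever $c_s(x)=1$. The class $\mathcal H$ consists of these predictors for all good $B$, all $s$ of weight $w$, and all maps $E$ that are *good* in a sense specified below.

**Lemma 13**

1. *If $s$ can be recovered in polynomial time, with high probability, from any $4n$ distinct positive points of any $h_{B,E,s}\in\mathcal H$, then $\mathcal H$ is PAC-learnable in polynomial time.*
2. *If $D_{B,E,s}$ is a $(\mathcal C,\mathcal H,\mu)$-instance with probability $1-o(1)$, then under Assumption 12 every conditional learner for such instances has budget $2^{\Omega(w)}$.*

**Proof:** For the first part, if the sample has fewer than $4n$ distinct positive points, output the list of them. Otherwise read $B$ and $E$ from a positive point, recover $s$, and output the target itself. Either hypothesis is consistent with the sample and has size $\mathrm{poly}(n)$, so Occam's razor [5] applies.

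For the second part, suppose that the budget is $R\le2^{\kappa/3}$. Note that $D_{B,E,s}$ can be sampled given only $B$, $E$, and $Bs$. Run the validation test in three experiments:

- In the first, the examples come from $D_{B,E,s}$. The test accepts with probability at least $0.6-o(1)$.
- In the second, $Bs$ is replaced by a uniform string.
- In the third, $F$ is also replaced by a random function. The $O(R)$ sampled indices $j$ are distinct with probability $1-o(1)$, so the test accepts with probability at most $0.01+o(1)$.

Some two consecutive experiments differ in acceptance probability by at least $1/4$. If they are the first two, we directly obtain a distinguisher for Assumption 12. In the second experiment the key of $F$ is uniform and independent of the points. So if the last two differ, the theorem of [14] gives a distinguisher of advantage $\Omega(1/(\kappa R))-2^{-n/8}$. Both distinguishers run in time $R^2\mathrm{poly}(n)$. As $w\ge n^{1/3}$, the assumption forces $R=2^{\Omega(w)}$. ■

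**Theorem 14** *Under Assumption 12 there is a polynomial-time PAC-learnable class $\mathcal H$, with $\ell=\mathrm{poly}(n)$, such that for all $2^{-n/10^6}\le\mu\le0.99$, every conditional learner for $\mathcal H$ under conjunctive conditions has budget*
$$2^{\Omega\left(\sqrt{n\log(1/\mu)}\right)}.$$

This matches the first part of Corollary 10, with one term and $\gamma=\mu/2$, throughout the stated range of $\mu$.

**Proof:** Take $w=\lfloor\frac12\sqrt{n\ln(1/\mu)}\rfloor$, which lies in the range of the assumption. We record $w$ in the description of $E$, so that one class serves for all $\mu$. Let
$$c_s(x)=\bigwedge_{i:\,s_i=1}\neg x_i.$$
Let $E(j)$ be the indicator vector of the set formed by $w$ independent uniform draws from $\{1,\dots,n\}$, with the values of $E$ being $4n$-wise independent. A random polynomial of degree less than $4n$ over the field with $n^w$ elements provides such a map.

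Call $E$ *good* if, for any $4n$ distinct indices $j$, fewer than $n/50$ coordinates are zero in all of the $E(j)$. One value $E(j)$ avoids a fixed set of at least $n/50$ coordinates with probability at most $e^{-w/50}$. So $E$ fails to be good with probability at most
$$2^n\left(2^\kappa e^{-w/50}\right)^{4n}=o(1).$$

Distinct positive points have distinct indices $j$. Given $4n$ of them, let $A$ be the set of coordinates that are zero in all of their $x$-parts. Then $|A|<n/50$, and $A$ contains the support of $s$. Since $B$ is good, the columns of $B_0$ indexed by $A$ are linearly independent. Gaussian elimination therefore recovers $s$ from $B_0s$, and $\mathcal H$ is learnable by Lemma 13.

It remains to check the probability of the condition. Over the choice of $E$, the fraction of indices $j$ with $c_s(E(j))=1$ has mean
$$p=(1-w/n)^w\ge e^{-2w^2/n}\ge\sqrt\mu$$
and variance at most $p/2^\kappa$. Since $w\le n/1000$, we have $2^\kappa p\ge2^\kappa e^{-w/500}\to\infty$. By Chebyshev's inequality, the fraction is at least $\sqrt{0.99}\,p\ge\mu$ with probability $1-o(1)$. The second part of Lemma 13 completes the proof. ■

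The same method applies to parity conditions. A positive point now gives only one linear equation in $s$, so recovering $s$ takes an additional step.

**Theorem 15** *Under Assumption 12 there is a polynomial-time PAC-learnable class $\mathcal H$, with $\ell=\mathrm{poly}(n)$, such that every conditional learner for $\mathcal H$ under parity conditions has budget $2^{\Omega(\sqrt n)}$, even for $\mu=1/3$.*

**Proof:** Take $w=\lfloor\sqrt n\rfloor$, and let $c_s$ be the condition $\langle s,x\rangle=0$. Let the values $E(j)$ be uniform in $\mathbb F_2^n$ and $4n$-wise independent. By Chebyshev's inequality, $c_s$ has probability at least $1/3$ with probability $1-o(1)$.

Call $E$ *good* if, for any $4n$ distinct indices $j$, the space of vectors orthogonal to all of the $E(j)$ has dimension less than $2\kappa$. By a union bound over subspaces of dimension $2\kappa$ and over sets of indices, $E$ fails to be good with probability at most
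$$2^{2\kappa n}\cdot2^{4\kappa n}\cdot2^{-8\kappa n}=o(1).$$

Given $4n$ distinct positive points, we compute the space $\mathcal V$ orthogonal to their $x$-parts. It contains $s$ and has dimension less than $2\kappa$. Choose $2w$ coordinates independently and uniformly, and solve the linear system
$$s'\in\mathcal V,\qquad B_0s'=B_0s,\qquad s'=0\text{ on the chosen coordinates}.$$
The vector $s$ is a solution with probability $(1-w/n)^{2w}\ge e^{-4}$.

Two distinct solutions would differ by a nonzero vector of $\mathcal V\cap\ker B_0$ that vanishes on the chosen coordinates. Every nonzero vector of that space has weight greater than $n/50$, so this happens with probability at most $2^{2\kappa}e^{-2w/50}=o(1)$. Hence one attempt finds $s$ with constant probability.

We can recognize $s$, because it is the only vector of weight $w$ with its syndrome under $B_0$. So $n$ attempts suffice with high probability, and Lemma 13 applies. ■

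## 5 Consequences for the choice of conditions

The table summarizes the running times for constant $\mu$ and $\epsilon$. The lower bounds use Assumption 12, except for the one marked as generic. Theorem 14 applies to halfspaces because every conjunction is a halfspace of weight at most $2n$.

| Conditions | Constant predictor | Arbitrary learnable predictors |
|---|---|---|
| $k$-DNF, constant $k$ | polynomial | polynomial |
| Conjunctions | $2^{\tilde O(n^{1/3})}$ | $2^{\Theta(\sqrt n)}$ |
| Polynomial-weight halfspaces | $2^{\tilde O(\sqrt n)}$ | $2^{\tilde\Theta(\sqrt n)}$ |
| Parities | polynomial | $2^{\Omega(\sqrt n)}$; $2^{\Theta(n)}$ if generic |

The usual reason given for working with $k$-DNF conditions is that most other natural classes can express conjunctions, which are hard to search for [19]. Parities show that there is a second, independent obstacle. For generic learners, parities and conjunctions even exchange places in order of difficulty.

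This obstacle can also arise with natural predictors, under a less standard assumption. Juba [18] asked about learning halfspaces under disjunctive conditions, which Theorem 3 does improperly in polynomial time. Under parity conditions, the same task would break the XOR-MAJ generator proposed by Applebaum and Lovett [3].

Indeed, an output bit of that generator is the parity of some secret bits plus the majority of some others. Let $x$ and $u$ be the incidence vectors of the two sets of bits. On the event that the parity is zero, the output is a halfspace in $u$. The validation test would thus distinguish a fixed polynomial number of outputs from random bits, for every constant locality.

## 6 Directions for future work

We have not shown that Corollary 6 holds without the black-box restriction. Under a standard assumption, must a class of conditions that works with every learnable class have a blind selector? Section 4 removes the restriction for conjunctions and parities by fitting a decoding problem to each, and we do not know how to do this for an arbitrary class. Even for parities, the bound in Theorem 15 falls short of the generic one.

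The second question concerns natural predictors. Does learning parities or linear functions under conjunctive conditions take time $2^{\Omega(\sqrt n)}$? Theorem 14 shows that a faster algorithm would have to use more about these classes than their learnability.

Finally, the number of rounds in Algorithm 1 grows with $\log W$, so it gives nothing for halfspaces of arbitrary weight. Do those have blind selectors of cost $2^{\tilde O(\sqrt n)}$?

## References

[1] M. Alekhnovich. More on average case vs approximation complexity. In *Proc. 44th FOCS*, 2003.

[2] J. Alman, S. Patel, and R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

[3] B. Applebaum and S. Lovett. Algebraic attacks against random local functions and their countermeasures. In *Proc. 48th STOC*, 2016.

[4] L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. In *Proc. 27th FOCS*, 1986.

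[5] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24:377–380, 1987.

[6] D. Calderon, B. Juba, S. Li, Z. Li, and L. Ruan. Conditional linear regression. arXiv:1806.02326, 2018.

[7] R. Canto Torres and N. Sendrier. Analysis of information set decoding for a sub-linear error weight. In *Proc. PQCrypto*, 2016.

[8] X. Chen, S. Patel, and R. A. Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. arXiv:2504.16065, 2025.

[9] A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. In *Proc. 29th COLT*, 2016.

[10] I. Diakonikolas, D. M. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. In *Proc. 38th COLT*, 2025.

[11] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 68(2), 2004.

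[12] J.-B. Fischer and J. Stern. An efficient pseudo-random generator provably as secure as syndrome decoding. In *Proc. EUROCRYPT*, 1996.

[13] M. A. Fischler and R. C. Bolles. Random sample consensus. *Communications of the ACM*, 24(6):381–395, 1981.

[14] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *J. ACM*, 33(4):792–807, 1986.

[15] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.

[16] J. Huang and B. Juba. Distribution-specific agnostic conditional classification with halfspaces. arXiv:2502.00172, 2025.

[17] Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon. Communication complexity of disjointness under product distributions. arXiv:2603.19490, 2026.

[18] B. Juba. Conditional distribution search. Manuscript, 2014.

[19] B. Juba. Conditional sparse linear regression. In *Proc. 8th ITCS*, 2017. arXiv:1608.05152.

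[20] A. T. Kalai and V. Kanade. Efficient learning with arbitrary covariate shift. arXiv:2102.07802, 2021.

[21] A. T. Kalai, V. Kanade, and Y. Mansour. Reliable agnostic learning. *JCSS*, 78:1481–1495, 2012.

[22] S. Lovett. Communication is bounded by root of rank. *J. ACM*, 63(1), 2016.

[23] T. Rothvoss. A direct proof for Lovett's bound on the communication complexity of low rank matrices. Preprint, 2014.

[24] R. A. Servedio. Computational sample complexity and attribute-efficient learning. *JCSS*, 60(1), 2000.
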